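# The price of an unknown $L_2$ metric in risk minimization for heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownlees, Joly and Lugosi bounded the excess risk of a minimizer of Catoni's mean estimator by a variance term, a term $\gamma_2(\mathcal F,d)/\sqrt n$ in the $L_2(P)$ distance $d$, and a term $\gamma_1(\mathcal F,D)/n$ in the supremum distance $D$. A learner who knows $d$ can avoid the last term. We determine how much of it remains when $d$ is unknown.

For every compact metric space $(T,D)$ we consider the hardest class with this supremum distance, under distributions with variances at most $v$ and $\gamma_2(\mathcal F,d)\le\Gamma$, where $\sqrt v\le\min\{\Gamma,\operatorname{diam}T\}$. We find the minimax excess risk, capped at $\sqrt v$, up to universal constants and at all confidence levels between $0.9$ and $1-e^{-n}$. The $\gamma_1$ term can be truncated and reduced by an explicit logarithm, and no procedure does better. Catoni's estimator with a bounded influence function attains the rate. For $N$ losses with $\Gamma=\sqrt v$ and $n\ge C\log N$, the rate at constant confidence is $\sqrt{v\log N/(n\log\log N)}$.

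## 1. Introduction

When losses have no more than two moments, sample averages are unreliable estimates of risks, and a common remedy is to minimize a robust estimate instead. The guarantees for such procedures depend on the size of the class of losses in one or more metrics. This paper determines which part of that dependence is unavoidable in the main bound of Brownlees, Joly and Lugosi [7].

Let $X,X_1,\dots,X_n$ be independent with law $P$ on $\mathcal X$, and let $\mathcal F=\{f_s:s\in T\}$ be a class of nonnegative functions on $\mathcal X$. Write $m_s=\mathbb Ef_s(X)$ and $m^*=\inf_sm_s$. A *procedure* chooses $\hat s\in T$ from the sample, possibly at random, and its *excess risk* is $m_{\hat s}-m^*$. We assume that $\operatorname{Var}f_s(X)\le v$ for all $s$. The class carries two distances,
$$
d(s,t)=\big(\mathbb E(f_s(X)-f_t(X))^2\big)^{1/2},\qquad D(s,t)=\sup_{x\in\mathcal X}|f_s(x)-f_t(x)|.
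$$
The learner knows $D$ but not $d$.

An increasing sequence $(\mathcal A_k)$ of partitions of $T$ is *admissible* if $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le2^{2^k}$. Let $A_k(s)$ be the cell containing $s$. For a pseudometric $d'$, $\beta\in\{1,2\}$ and $u\ge1$, put
$$
\gamma_{\beta,u}(T,d')=\inf_{(\mathcal A_k)}\ \sup_{s\in T}\sum_{k\ge0:\,2^k\le u}2^{k/\beta}\operatorname{diam}_{d'}A_k(s).
$$
Talagrand's functional $\gamma_\beta$ [18] is the case $u=\infty$. If $|T|\le2^u$, then $\gamma_{\beta,u}=\gamma_\beta$.

Given a nondecreasing *influence function* $\phi$ and $\alpha>0$, Catoni's estimator [8] of $m_s$ is the smallest zero $\hat\mu_s$ of
$$
\hat r_s(\mu)=\frac1{n\alpha}\sum_{i=1}^n\phi\big(\alpha(f_s(X_i)-\mu)\big).
$$
In [7], $\hat s$ minimizes $\hat\mu_s$ with
$$
\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).\tag{1}
$$
Theorem 1 of that paper states that, with probability at least $1-3\delta$,
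$$
m_{\hat s}-m^*\le6\Big(\alpha v+\frac{2\log(1/\delta)}{n\alpha}\Big)+C\log\frac2\delta\,\Big(\frac{\gamma_2(T,d)}{\sqrt n}+\frac{\gamma_1(T,D)}n\Big),\tag{2}
$$
provided that the right side is at most $1/\alpha$.

The $\gamma_2$ term is what one expects from Gaussian losses. The $\gamma_1$ term can be far larger, and the authors of [7] identify it as the weakness of their bound. We show that it can be improved in three ways:

1. The distance $D$ may be replaced by $D\wedge\alpha^{-1}$.
2. The chain may be stopped early, which replaces $\gamma_1$ by $\gamma_{1,n}$.
3. The sample size $n$ may be replaced by $n\ell$, where $\ell$ is essentially the logarithm of the ratio between the two chaining terms.

Our main result is that nothing more can be gained. For every compact metric space $(T,D)$, every procedure suffers the resulting error on the hardest class with supremum distance $D$.

Finite classes already show the effect. For $N$ losses, the union bound in [7] gives $\sqrt{v\log N/n}$. Suppose in addition that $\gamma_2(T,d)\le\sqrt v$, so that the class is no richer in $L_2(P)$ than a pair of functions. A learner who knows $d$ achieves $\sqrt{v/n}$. Without this knowledge, the union bound can be improved only by a factor $\sqrt{\log\log N}$.

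**Remark (Later upper bounds).** Lugosi and Mendelson [13], Minsker [16], and Mathieu and Minsker [14] bound the error of robust estimators by the expected supremum of an empirical or Rademacher process, plus an additive confidence term. Such suprema are not controlled by $\gamma_2(T,d)$ alone. Bartl and Mendelson [3, 4] and Mendelson [15] replace them by Gaussian and metric quantities. They apply a robust estimator to each link of a chain, and they assume an oracle that gives $L_2(P)$ distances up to a constant factor. Our results measure the value of such an oracle in the setting of [7]. They do not address convex regression under norm equivalence, which is the setting of [4, 15].

**Remark (Earlier lower bounds).** Dudley, Kulkarni, Richardson and Zeitouni [10] showed that an entropy bound over a family of distributions does not imply learnability. Golovnev, Pál and Szörényi [11] showed that knowing the marginal distribution can save a factor $\log N$ in learning one of $N$ coordinate projections. They hide one active coordinate among many rarely active ones, and our construction is a multiscale version of that idea. For product Bernoulli measures, Blanchard and Voráček [5] found the Poisson-type logarithm in the maximal deviation of empirical means, and Cohen, Kontorovich and Weiss [9] studied general estimators. The majorizing measure theorem [17, 18] covers every metric space, but it concerns suprema of processes rather than arbitrary procedures. We know of no earlier converse to (2) for general metric spaces.

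Section 2 states the results and Section 3 proves them. Section 4 treats finite classes and $L_1$ regression. The Appendix contains two chaining arguments.

## 2. Main results

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

Fix a compact metric space $(T,D)$ with at least two points and diameter $\Delta$. We allow $D$ to take the value $+\infty$, so that finite classes with no bound on their differences are included. Let $\mathcal X$ be the set of all functions $x:T\to[0,\infty)$ with $|x(s)-x(t)|\le D(s,t)$, and let $f_s(x)=x(s)$.

The supremum distance of this class is exactly $D$. It is the hardest class whose supremum distance is at most $D$, because an observation from any other such class determines an element of $\mathcal X$, namely its vector of losses. Our upper bound therefore holds for all these classes. Our lower bounds concern the hardest one, and a particular class may be easier.

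For $v>0$ and $\Gamma\in(0,\infty]$, let $\mathcal P(v,\Gamma)$ be the set of laws on $\mathcal X$ with
$$
\sup_{s\in T}\operatorname{Var}f_s(X)\le v,\qquad\gamma_2(T,d)\le\Gamma .
$$
The minimax excess risk $\mathcal R_n(v,\Gamma,\delta)$ is the infimum of all $r$ for which some procedure satisfies $\mathbb P\{m_{\hat s}-m^*>r\}\le\delta$ for every $P\in\mathcal P(v,\Gamma)$. The procedure may depend on $T,D,v,\Gamma$ and $\delta$.

The quantity that replaces $\gamma_1(T,D)/n$ is built from
$$
\Psi(u)=\inf_{\alpha>0}\Big\{\alpha v+\frac{\gamma_{1,u}(T,D\wedge\alpha^{-1})}u\Big\},\qquad u\ge1 .
$$
Define
$$
\ell=\log\Big(e+\frac{\sqrt n\,\Psi(n)}\Gamma\Big),\qquad
\Gamma_n=\Gamma\wedge\gamma_{2,n}(T,D\wedge\sqrt v),\qquad
\varepsilon_n=\frac{\Gamma_n}{\sqrt n}+\Psi(n\ell).
$$

**Theorem 1.** *Let $\Gamma\ge\sqrt v$ and $e^{-n}\le\delta\le1/10$. Then*
$$
\mathcal R_n(v,\Gamma,\delta)\ge c\Big(\varepsilon_n+(\sqrt v\wedge\Delta)\sqrt{\frac{\log(1/\delta)}n}\Big).
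$$

For the upper bound, let $\phi$ be nondecreasing and $1$-Lipschitz, with
$$
|\phi(x)|\le1,\qquad|\phi(x)-x|\le x^2/2 .\tag{3}
$$
Both $\max\{-1,\min\{x,1\}\}$ and the narrowest influence function of [8] qualify.

**Theorem 2.** *Let $\sqrt v\le\Gamma\wedge\Delta$ and $\varepsilon_n\le\varepsilon\le c\sqrt v$. Define $\hat\mu_s$ with $\phi$ as in (3) and $\alpha=\varepsilon/v$, and let $\hat s$ minimize $\hat\mu_s$. For every $P\in\mathcal P(v,\Gamma)$, with probability at least $1-e^{-n\varepsilon^2/v}$,*
$$
m_{\hat s}-m^*\le2\sup_{s\in T}|\hat\mu_s-m_s|\le C\varepsilon .
$$

The minimizer exists because $s\mapsto\hat\mu_s$ is $1$-Lipschitz. The two theorems together give the minimax rate.

**Corollary 3.** *If $\sqrt v\le\Gamma\wedge\Delta$ and $e^{-n}\le\delta\le1/10$, then*
$$
\mathcal R_n(v,\Gamma,\delta)\wedge\sqrt v\ \asymp\ \sqrt{\frac{v\log(1/\delta)}n}+\frac{\Gamma_n}{\sqrt n}+\Psi(n\ell).
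$$

The condition $\sqrt v\le\Gamma\wedge\Delta$ is a normalization. Subtracting one fixed loss from all the others preserves $d$, $D$ and the excess risks, and it makes all variances at most $(\Gamma\wedge\Delta)^2$. The proof of Theorem 2 does not use nonnegativity. A larger $v$ may therefore be replaced by $(\Gamma\wedge\Delta)^2$.

Lemma 6 below gives $\Psi(n\ell)\le5\gamma_1(T,D)/n$, so the last term of the rate is never of larger order than the last term of (2). It also stays finite when $\Delta=\infty$. The next statement is a direct converse to (2): increasing the constant in front of $\gamma_2$ reduces the $\gamma_1$ term only logarithmically.

**Corollary 4.** *Let $n\ge3$, $K\ge2$, $\Delta<\infty$ and $\gamma_{1,n}(T,D)\ge CK^3\Delta$. Suppose that a number $\Phi$ satisfies*
$$
\mathcal R_n(\Gamma^2,\Gamma,1/10)\le\frac{K\Gamma}{\sqrt n}+\Phi\qquad\text{for all }\Gamma\in(0,\infty).
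$$
*Then*
$$
\Phi\ge c\,\frac{\gamma_{1,n}(T,D)}{n\log K}.
$$

Some condition on $\gamma_{1,n}/\Delta$ is needed here, since the union bound gives $\Phi=0$ for classes of bounded cardinality when $K$ is large.

**Remark (A known metric).** Suppose the learner is given a pseudometric $\hat d\ge d$. The idea of Bartl and Mendelson [3] then applies. Choose a nearly optimal admissible sequence for $\hat d$ and a point $\pi_k(s)$ in each cell $A_k(s)$. For $k\ge1$ with $2^k\le cn$, estimate $m_{\pi_k(s)}-m_{\pi_{k-1}(s)}$ by a median of means with failure probability $2^{-2^{k+2}}$. With probability at least $0.9$, each of these errors is at most $C2^{k/2}\operatorname{diam}_{\hat d}A_{k-1}(s)/\sqrt n$. Inside the last cell, the risk varies by at most the $\hat d$-diameter of the cell. Summing gives excess risk at most $C\gamma_2(T,\hat d)/\sqrt n$, with no reference to $D$.

Thus $\Psi(n\ell)$ is the price of not knowing $d$. If $d$ is known within a factor $\kappa$, the remark gives $C\kappa\Gamma/\sqrt n$. This dependence on $\kappa$ is nearly optimal until it reaches the level given by $\Psi$.

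**Theorem 5.** *Let $\Gamma\ge\sqrt v$ and $\kappa\ge4$. There is a pseudometric $\hat d$ on $T$ with the following property. For every procedure there is a law $P\in\mathcal P(v,\Gamma)$ with $\hat d/\kappa\le d\le\hat d$ under which, with probability greater than $1/10$,*
$$
m_{\hat s}-m^*\ge c\min\Big\{\Psi(n\log\kappa),\ \frac{\kappa\,\Gamma}{\sqrt{n\log\kappa}}\Big\}.
$$

## 3. Proofs

For the lower bounds we place a tree of bump functions on $T$ and let each bump appear at random in the losses. The bumps on one hidden branch appear more often than the others. A single branch adds little to $\gamma_2(T,d)$, and the other bumps add little because they are rare. There are, however, so many of them that some imitate the hidden branch on the sample.

We first record how $\Psi$ varies.

**Lemma 6.** *For $1\le u\le u'$, we have $(u/u')\Psi(u)\le\Psi(u')\le5\Psi(u)$. Moreover, $0<\Psi(u)\le3\sqrt v$.*

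*Proof.* The first inequality follows from $\gamma_{1,u}\le\gamma_{1,u'}$. Let $\bar k=\lfloor\log_2u\rfloor$. Diameters decrease along an admissible sequence, so the terms with $u<2^k\le u'$ add up to at most
$$
2u'\operatorname{diam}A_{\bar k}(s)\le(4u'/u)\,2^{\bar k}\operatorname{diam}A_{\bar k}(s).
$$
Hence $\gamma_{1,u'}/u'\le5\gamma_{1,u}/u$. The last claim follows from $\Delta\wedge\alpha^{-1}\le\gamma_{1,u}(T,D\wedge\alpha^{-1})\le2u/\alpha$. ∎

### 3.1. A branch hidden in a tree

Consider a finite rooted tree in which the root and all other internal vertices have at least two children. By a *node* we mean a vertex other than the root. A *branch* $\theta$ is the set of nodes on a path from the root to a leaf. We write $b'\preceq b$ if $b'$ is $b$ or a node above $b$.

If the parent of $b$ has $N_b$ children, put
$$
L_b=\log N_b,\qquad\Lambda_b=\sum_{b'\preceq b}L_{b'} .
$$
Let $\pi$ be the law of the branch obtained by repeatedly moving to a uniformly chosen child. Then $\pi\{\theta\ni b\}=e^{-\Lambda_b}$.

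The following lemma is proved in the Appendix. The *support* of a function $\psi\ge0$ means the set $\{\psi>0\}$.

**Lemma 7.** *There is a universal $c_0\in(0,1)$ with the following property. Let $\beta\in\{1,2\}$, $1\le u<\infty$, $0<\tau<\infty$ and $0<S\le c_0\gamma_{\beta,u}(T,D\wedge\tau)$. Then there is a tree as above, with heights $\rho_b>0$ and functions $\psi_b:T\to[0,1]$, such that:*

* (T1) *Each $\psi_b$ takes the value $1$. Siblings have disjoint supports, and $\psi_b=1$ on the supports of all nodes below $b$.*
* (T2) *$\sum_b\rho_b|\psi_b(s)-\psi_b(t)|\le D(s,t)$ for all $s,t\in T$.*
* (T3) *$\rho_b\le\tau\wedge\Delta$ and $\Lambda_b\le2u$. If $b'$ is a child of $b$, then $\rho_{b'}\le\rho_b/2$.*
* (T4) *$\sum_{b\in\theta}\rho_bL_b^{1/\beta}=S$ for every branch $\theta$.*

By (T1), the nodes whose supports contain a given point lie on one branch. By (T3) and (T4),
$$
\sum_{b\in\theta}\rho_b\Lambda_b^{1/\beta}\le\sum_{b'\in\theta}L_{b'}^{1/\beta}\sum_{b\in\theta:\,b'\preceq b}\rho_b\le2S .\tag{4}
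$$

Fix such a tree, numbers $0<p_b<q_b<1$ and $\eta\in(0,1]$. Under $P_\theta$, let $(\xi_b)$ be independent Bernoulli variables, with parameter $q_b$ if $b\in\theta$ and $p_b$ otherwise. Under $P_0$, every $\xi_b$ has parameter $p_b$. With $H=2\max_b\rho_b$, set
$$
X(s)=H-\eta\sum_b\rho_b(\xi_b-p_b)\psi_b(s).
$$
Properties (T1)–(T3) show that $X\in\mathcal X$. We let the procedure observe $n$ copies of $(\xi_b)$, which can only help it.

In both of our choices of parameters, the sum
$$
W=\sum_{b\in\theta}\rho_b(q_b-p_b)
$$
is the same for all branches. Under $P_\theta$,
$$
m_s=H-\eta\sum_{b\in\theta}\rho_b(q_b-p_b)\psi_b(s).
$$
By (T1), $m^*=H-\eta W$, while $m_s=H$ outside the support of the first node of $\theta$. A procedure that misses this one node therefore has excess risk $\eta W$.

### 3.2. The $L_2$ geometry of the example

Define
$$
U^2=\max_\theta\sum_{b\in\theta}\rho_b^2q_b,\qquad G=\max_\theta\sum_{b\in\theta}\rho_b\sqrt{p_b\Lambda_b}.
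$$
The entropies $\Lambda_b$ are multiplied only by the smaller probabilities $p_b$.

**Lemma 8.** *Under every $P_\theta$, we have $\sup_s\operatorname{Var}f_s(X)\le\eta^2U^2$ and $\gamma_2(T,d)\le C\eta(U+W+G)$.*

*Proof.* The first claim follows from independence and $\operatorname{Var}\xi_b\le q_b$.

Let $g_0$ and $(g_b)$ be independent standard normal variables. The centered Gaussian process
$$
Y_s=(m_s-H)g_0+\eta\sum_b\rho_b(\operatorname{Var}\xi_b)^{1/2}\psi_b(s)g_b
$$
satisfies $\mathbb E(Y_s-Y_t)^2=d(s,t)^2$. For any such process, the majorizing measure theorem [18] gives $\gamma_2(T,d)\le C\,\mathbb E\sup_sY_s$. We bound three parts of $Y_s$ separately.

The first term is at most $\eta W|g_0|$.

Along $\theta$, the numbers $\psi_b(s)\in[0,1]$ are nonincreasing. By summation by parts, the contribution of the nodes of $\theta$ is at most the largest absolute partial sum of $\eta\rho_b(\operatorname{Var}\xi_b)^{1/2}g_b$ along $\theta$. Doob's inequality bounds its expectation by $2\eta U$.

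The other nodes contribute at most $\eta G\max_b|g_b|/\sqrt{\Lambda_b}$. The $j$th node of a branch has $\Lambda_b\ge j\log2$, so
$$
\sum_be^{-2\Lambda_b}=\sum_{\theta'}\pi(\theta')\sum_{b\in\theta'}e^{-\Lambda_b}\le1 .
$$
For $y\ge2$, the maximum therefore exceeds $y$ with probability at most $2\sum_be^{-y^2\Lambda_b/2}\le2^{3-y^2/2}$. Its expectation is at most $C$. ∎

### 3.3. Bounding the chance of finding the branch

Deep nodes carry information about the first node, and their total divergence from $P_0$ may be much larger than the entropy of that node. We control this information by a truncated second moment, a method due to Ingster [12]. Second moments of overlaps are also used for hidden paths and sets in [1, 2].

Let $Z_b$ be the likelihood ratio of the $n$ copies of $(\xi_{b'})_{b'\preceq b}$, with parameters $q_{b'}$ against $p_{b'}$.

**Lemma 9.** *Suppose that for each node $b$ there is an event $E_b$, determined by the copies of $(\xi_{b'})_{b'\preceq b}$, such that*
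$$
\mathbb E_0[Z_b^2\mathbf 1_{E_b}]\le e^{\Lambda_b/10}\quad\text{for all }b,\qquad
\mathbb P_\theta\Big\{\bigcap_{b\in\theta}E_b\Big\}\ge\frac9{10}\quad\text{for all }\theta .
$$
*Then for every procedure there is a branch $\theta$ with $\mathbb P_\theta\{m_{\hat s}-m^*=\eta W\}>1/10$.*

*Proof.* Let $Z_\theta$ be the likelihood ratio at the leaf of $\theta$, and let $E_\theta=\bigcap_{b\in\theta}E_b$. For a child $a$ of the root, put
$$
\tilde Z_a=\sum_{\theta\ni a}\pi(\theta)Z_\theta\mathbf 1_{E_\theta}.
$$
The events $\{\psi_a(\hat s)>0\}$ are disjoint. When $\theta$ is drawn from $\pi$, the probability that $\hat s$ lies in the support of the first node of $\theta$ is therefore at most
$$
\frac1{10}+\mathbb E_0\max_a\tilde Z_a\le\frac1{10}+\Big(\sum_a\mathbb E_0\tilde Z_a^2\Big)^{1/2}.\tag{5}
$$

Suppose that $b$ is the last common node of $\theta$ and $\theta'$. Under $P_0$, the ratios $Z_\theta/Z_b$ and $Z_{\theta'}/Z_b$ have mean one, and they are independent of each other and of $(Z_b,\mathbf 1_{E_b})$. Hence
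$$
\mathbb E_0[Z_\theta Z_{\theta'}\mathbf 1_{E_\theta}\mathbf 1_{E_{\theta'}}]\le\mathbb E_0[Z_b^2\mathbf 1_{E_b}]\le e^{\Lambda_b/10}.
$$
Fix $\theta=\{b_1,\dots,b_k\}$, listed from the top, and put $y_j=e^{-\Lambda_{b_j}}$ and $y_{k+1}=0$. The $\pi$-probability that $b_j$ is the last node that $\theta'$ shares with $\theta$ equals $y_j-y_{j+1}$. Since $y_1\le1/2$,
$$
\sum_{j=1}^k(y_j-y_{j+1})y_j^{-1/10}\le\int_0^{1/2}y^{-1/10}\,dy<0.6 .
$$
Averaging over $\theta$ gives $\sum_a\mathbb E_0\tilde Z_a^2<0.6$. Thus (5) is less than $0.88$. ∎

### 3.4. The lower bounds

The main case is that of rare bumps.

**Proposition 10.** *Let $\Gamma\ge\sqrt v$ and $\lambda\ge1$. There are a finite family of laws in $\mathcal P(v,\Gamma)$ and a pseudometric $\hat d$ such that $\frac12e^{-\lambda/2}\hat d\le d\le\hat d$ under each of these laws. For every procedure, under one of them, with probability greater than $1/10$,*
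$$
m_{\hat s}-m^*\ge c\min\Big\{\Psi(n\lambda),\ \frac{e^{\lambda/2}\Gamma}{\sqrt{n\lambda}}\Big\}.
$$

*Proof.* Put
$$
u=n\lambda,\qquad\varepsilon=\min\{\Psi(u)/2,\ e^{\lambda/2}\Gamma/\sqrt u\},\qquad\tau=v/\varepsilon .
$$
Taking $\alpha=1/\tau$ in the definition of $\Psi$ gives $\gamma_{1,u}(T,D\wedge\tau)\ge u(\Psi(u)-\varepsilon)\ge u\varepsilon$. Apply Lemma 7 with $\beta=1$ and $S=c_0u\varepsilon$, and choose
$$
q_b=\frac{L_b}{200u},\qquad p_b=e^{-\lambda}q_b .
$$
By (T3), $\sum_{b\in\theta}q_b\le1/100$. By (T3), (T4) and (4),
$$
W=\frac{(1-e^{-\lambda})c_0\varepsilon}{200},\qquad
U^2\le\frac{\tau S}{200u}\le v,\qquad
G\le\frac{2e^{-\lambda/2}S}{\sqrt{200u}}\le\Gamma .
$$
The Cauchy–Schwarz inequality gives $W\le U$. Since $\sqrt v\le\Gamma$, Lemma 8 shows that all $P_\theta$ belong to $\mathcal P(v,\Gamma)$ when $\eta$ is a small universal constant.

Next, define
$$
\hat d(s,t)^2=2\eta^2\sum_b\rho_b^2q_b(\psi_b(s)-\psi_b(t))^2 .
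$$
Since $p_b/2\le\operatorname{Var}\xi_b\le q_b$, the variance of $f_s(X)-f_t(X)$ lies between $e^{-\lambda}\hat d(s,t)^2/4$ and $\hat d(s,t)^2/2$. The Cauchy–Schwarz inequality along $\theta$ gives $(m_s-m_t)^2\le\hat d(s,t)^2/2$. This proves the comparison of $d$ with $\hat d$.

It remains to check the hypotheses of Lemma 9. Take $E_b=\{Z_b\le e^{\Lambda_b/10}\}$. The first hypothesis holds because $\mathbb E_0Z_b=1$.

For the second, fix $\theta=\{b_1,\dots,b_k\}$, and let $K_j$ be the number of observations with $\xi_{b_j}=1$. Then $Z_{b_j}\le e^{\lambda(K_1+\dots+K_j)}$. A Bernoulli variable with parameter $q\le1/2$ is stochastically dominated by a Poisson variable with mean $2q$. Under $P_\theta$, we may therefore couple the counts with a unit-rate Poisson process $\Pi$ so that, for all $j$,
$$
K_1+\dots+K_j\le\Pi(x_j),\qquad x_j=2n\sum_{i\le j}q_{b_i}=\frac{\Lambda_{b_j}}{100\lambda}.
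$$
If $E_{b_j}$ fails, then $\Pi(x_j)>10x_j$. The sequence $\Pi(x_j)/x_j$, read from $j=k$ down to $j=1$, is a nonnegative martingale with mean one. By Doob's maximal inequality, it ever exceeds $10$ with probability at most $1/10$. Lemma 9 now gives excess risk $\eta W\ge c\varepsilon$. ∎

*Proof of Theorem 5.* Take $\lambda=2\log(\kappa/2)$, which lies in $[\log\kappa,2\log\kappa]$, and use Lemma 6. ∎

*Proof of Theorem 1.* It suffices to bound $\mathcal R_n$ from below by each of the three terms.

*The term $\Psi(n\ell)$.* Apply Proposition 10 with $\lambda=4\ell$. By Lemma 6, $\Psi(4n\ell)\ge\Psi(n\ell)/4$. If $\Gamma<\infty$, we also have
$$
\frac{e^{2\ell}\Gamma}{\sqrt{4n\ell}}\ge\frac{e^\ell\Gamma}{2\sqrt n}\ge\frac{\Psi(n)}2\ge\frac{\Psi(n\ell)}{10}.
$$

*The term $\Gamma_n/\sqrt n$.* Apply Lemma 7 with $\beta=2$, $u=n$, $\tau=\sqrt v$ and $S=c_0\Gamma_n$. Choose
$$
p_b=\frac12,\qquad q_b=\frac12+\frac1{10}\sqrt{\frac{L_b}n}.
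$$
Then $W=S/(10\sqrt n)$, $U^2\le4v/3$ and $G\le2S$. By Lemma 8, all $P_\theta$ lie in $\mathcal P(v,\Gamma)$ for a small universal $\eta$. Moreover,
$$
\mathbb E_0Z_b^2=\prod_{b'\preceq b}\Big(1+\frac{L_{b'}}{25n}\Big)^n\le e^{\Lambda_b/25}.
$$
So Lemma 9 applies with every $E_b$ equal to the whole sample space.

*The confidence term.* Let $\sigma=\sqrt v\wedge\Delta$. Choose $s_1,s_2$ with $D(s_1,s_2)\ge\sigma$, and put $\chi(s)=D(s,s_1)\wedge\sigma$. Let $X=\sigma+\eta\xi\chi$, where $\xi\in\{-1,1\}$ has mean $\pm\zeta$ and $\zeta=\frac13\sqrt{\log(1/\delta)/n}$. Here $d(s,t)=\eta|\chi(s)-\chi(t)|$, so $\gamma_2(T,d)\le C\eta\sigma$. Both laws belong to $\mathcal P(v,\Gamma)$ for a small universal $\eta$.

The excess risks under the two laws are $\eta\zeta\chi(\hat s)$ and $\eta\zeta(\sigma-\chi(\hat s))$. The Kullback–Leibler divergence between the two samples is
$$
\mathrm{KL}=n\zeta\log\frac{1+\zeta}{1-\zeta}\le3n\zeta^2 .
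$$
By the Bretagnolle–Huber inequality [19], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Under one of the laws, the excess risk is therefore at least $\eta\zeta\sigma/2$ with probability at least $\delta^{1/3}/4>\delta$. ∎

*Proof of Corollary 4.* Write $g=\gamma_{1,n}(T,D)$ and $A=C_1K\log K$, where $C_1$ is a large universal constant. The hypothesis gives $g\ge A^2\Delta$ if $C\ge C_1^2$. Take $\Gamma=g/(A\sqrt n)$ and $v=\Gamma^2$.

If $\alpha\ge1/\Delta$, then $\alpha v\ge g/n$. If $\alpha<1/\Delta$, then $D\wedge\alpha^{-1}=D$. Hence $\Psi(n)=g/n$, and
$$
\ell=\log(e+A)\le\big(2+\log_2(e+C_1)\big)\log K .
$$
Theorem 1 and Lemma 6 give
$$
\frac g{C_1n\log K}+\Phi\ge\frac{cg}{n\ell}.
$$
For large $C_1$, the first term is at most half of the right side. ∎

### 3.5. Bounding the error of Catoni's estimator

Write $P_n$ for the empirical measure. The usual two-distance chaining bound [18] rests on Bernstein's inequality. The following version, proved in the Appendix, keeps the logarithmic gain of Bennett's inequality.

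**Proposition 11.** *Let $(h_s)_{s\in T}$ be square integrable functions with $\sup_x|h_s(x)-h_t(x)|\le D'(s,t)$, where $(T,D')$ is a compact metric space of finite diameter. Let $\sigma(s,t)$ be the standard deviation of $h_s(X)-h_t(X)$. For all $\lambda\ge1$ and $s_0\in T$,*
$$
\mathbb E\sup_s|(P_n-P)(h_s-h_{s_0})|\le C\Big(\frac{e^{\lambda/2}\gamma_{2,n\lambda}(T,\sigma)}{\sqrt n}+\frac{\gamma_{1,n\lambda}(T,D')}{n\lambda}\Big).
$$

With $h_s=f_s$ and $\lambda=1$, this bounds the expected excess risk of ordinary empirical risk minimization by the two chaining terms of (2). What Catoni's estimator adds is the truncation of $D$.

*Proof of Theorem 2.* The assumption $\sqrt v\le\Gamma\wedge\Delta$ gives $\Gamma_n\ge\sqrt v$, so $n\varepsilon^2\ge v$. For a number $a>0$ to be chosen, put
$$
h_s^\pm=\frac1\alpha\phi\big(\alpha(f_s-m_s\mp a)\big),\qquad\Sigma^\pm=\sup_s|(P_n-P)h_s^\pm| .
$$
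Then $\hat r_s(m_s\pm a)=P_nh_s^\pm$. Since $\phi$ is $1$-Lipschitz and bounded by $1$, each of the two families satisfies
$$
\operatorname{Var}h_s\le v,\qquad|h_s-h_t|\le2\big(D(s,t)\wedge\alpha^{-1}\big),\qquad\sigma\le d\wedge2(D\wedge\sqrt v).
$$

We first show that $\mathbb E\Sigma^\pm\le C\varepsilon$. Let $x=\sqrt n\,\Psi(n)/\Gamma$.

* If $x\le1$, take $\lambda=1$. Then $\gamma_{2,n}(T,\sigma)\le2\Gamma_n$. Also $\ell\le2$, so $\Psi(n)\le2\Psi(n\ell)$.
* If $x>1$, take $\lambda=\ell$. Then $\gamma_{2,n\lambda}(T,\sigma)\le\Gamma$, and Lemma 6 gives
$$
\frac{e^{\ell/2}\Gamma}{\sqrt n}=\frac{\sqrt{e+x}}x\,\Psi(n)\le\frac{\sqrt{e+x}\,\log(e+x)}x\,\Psi(n\ell)\le C\varepsilon .
$$

In both cases the first term in Proposition 11 is at most $C\varepsilon$, and $\Psi(n\lambda)\le2\varepsilon$. Choose $\alpha'$ with
$$
\alpha'v+\frac{\gamma_{1,n\lambda}(T,D\wedge1/\alpha')}{n\lambda}\le3\varepsilon .
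$$
Then $\alpha'\le3\alpha$, so $D\wedge1/\alpha\le3(D\wedge1/\alpha')$. The second term in Proposition 11 is thus also at most $C\varepsilon$. Finally, $\mathbb E|(P_n-P)h_{s_0}^\pm|\le\sqrt{v/n}\le\varepsilon$. This proves the bound on $\mathbb E\Sigma^\pm$.

We now use Talagrand's inequality in Bousquet's form [6]. For a separable class with $|h-Ph|\le B$ and $\operatorname{Var}h\le v$, the supremum $\Sigma=\sup_h|(P_n-P)h|$ satisfies
$$
\Sigma\le2\,\mathbb E\Sigma+\sqrt{\frac{2vy}n}+\frac{4By}{3n}
$$
with probability at least $1-e^{-y}$. Take $B=2/\alpha$ and $y=2n\varepsilon^2/v$. With probability at least $1-e^{-n\varepsilon^2/v}$, both $\Sigma^+$ and $\Sigma^-$ are at most $C_2\varepsilon$, where $C_2$ is universal and does not depend on $a$.

Set $a=(C_2+2)\varepsilon$. This is at most $\sqrt v$ if the constant $c$ in the theorem is small enough. By (3),
$$
|Ph_s^\pm\pm a|\le\frac\alpha2(v+a^2)\le\varepsilon .
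$$
On the event above, $\hat r_s(m_s+a)<0<\hat r_s(m_s-a)$ for every $s$. Since $\hat r_s$ is nonincreasing, $|\hat\mu_s-m_s|\le a$. ∎

*Proof of Corollary 3.* Let $\varepsilon$ be the right side. Lemma 6 and the bound $\gamma_{2,n}(T,D\wedge\sqrt v)\le4\sqrt{vn}$ give $\varepsilon\le8\sqrt v$. The lower bound then follows from Theorem 1. The upper bound follows from Theorem 2 if $\varepsilon\le c\sqrt v$, and it is trivial otherwise. ∎

## 4. Applications

### 4.1. Finite classes

Let $T=\{1,\dots,N\}$ with $N\ge2$, and let $D(s,t)=\infty$ for $s\ne t$. Only the variances and $\gamma_2(T,d)$ are then constrained.

**Corollary 12.** *If $\Gamma\ge\sqrt v$, $\delta\le1/10$ and $n\ge C\log(N/\delta)$, then*
$$
\mathcal R_n(v,\Gamma,\delta)\asymp\sqrt{\frac vn\Big(\frac{\log N}{\log(e+v\Gamma^{-2}\log N)}+\log\frac1\delta\Big)} .
$$

*Proof.* An admissible sequence has a cell with two points as long as $2^{2^k}<N$, and it may consist of singletons at all later levels $k\ge1$. Hence
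$$
\gamma_{\beta,u}(T,D\wedge\tau)\asymp\tau(u\wedge\log N)^{1/\beta}.
$$
It follows that $\Psi(u)\asymp\sqrt{v\log N/u}$ for $u\ge n$, and that $\ell\asymp\log(e+v\Gamma^{-2}\log N)$. Also
$$
\Gamma_n^2\le C\min\{\Gamma^2,v\log N\}\le Cv\log N/\ell .
$$
Apply Theorems 1 and 2. ∎

The bounded influence function in Theorem 2 matters. The estimator of [7] misses the factor $\sqrt{\log\log N}$ for every fixed choice of $\alpha$.

**Proposition 13.** *Let $N\ge C$ and $n\ge\log N$, and let $\hat s$ minimize Catoni's estimator with the influence function (1). For every $\alpha>0$ there is a law in $\mathcal P(v,\sqrt v)$ under which $m_{\hat s}-m^*\ge c\sqrt{v\log N/n}$ with probability at least $1/3$.*

*Proof.* By scaling, take $v=1$. Let $\alpha_0=\sqrt{\log N/n}$, and let $\eta<1/2$ be a small universal constant. In both examples below, $f_1$ equals a constant $H$ that is large enough to make all losses nonnegative. Every other loss has risk at least $H+c\alpha_0$. It suffices to find $j\ge2$ with $\hat r_j(H)<0$, since then $\hat\mu_j<\hat\mu_1$. Note that $\phi$ is concave on $[0,\infty)$.

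*Case $\alpha\le\alpha_0$.* For $j\ge2$ let
$$
f_j=H+\eta\alpha_0-M\xi_j,\qquad M=\eta\sqrt N/\alpha_0,
$$
where the $\xi_j$ are independent Bernoulli variables with parameter $1/(nN)$. The variances are at most $\eta^2/\log N$, and the common excess risk lies between $\eta\alpha_0/2$ and $\eta\alpha_0$. Hence $\gamma_2(T,d)\le C\eta\le1$.

With probability at least $1-e^{-1/2}$, some $\xi_j$ equals one in some observation. For this $j$, concavity gives
$$
n\hat r_j(H)\le n\eta\alpha_0-\frac{\phi(\alpha M/2)}\alpha\le\frac{\eta\log N-\phi(\eta\sqrt N/2)}{\alpha_0}.
$$
This is negative for large $N$, because $\phi(x)\ge\log(x^2/2)$ for $x>0$.

*Case $\alpha>\alpha_0$.* Let $M=100/\alpha_0$ and $p=\eta^2/M^2\le10^{-4}$. For all $j\ge2$ let $f_j=H-Mp/2+M\xi$, where $\xi$ is Bernoulli with parameter $p$. This law belongs to $\mathcal P(1,1)$, and the excess risk is $Mp/2=\eta^2\alpha_0/200$.

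With probability at least $1/2$, at most $2np$ observations have $\xi=1$. Writing $y=\alpha M\ge100$ and $z=yp/2$, we then have
$$
\alpha\hat r_2(H)\le2p\,\phi(y)-\tfrac12\phi(z).
$$
If $z\le1$, this is negative because $\phi(z)\ge0.9z$ and $\phi(y)\le0.09y$. If $z>1$, it is negative because $\phi(z)\ge0.9$ and $\phi(y)\le\phi(z)+2\log(2/p)$. ∎

### 4.2. Entropy conditions and $L_1$ regression

Let $N_D(r)$ be the number of balls of radius $r$ needed to cover $(T,D)$. The $L_1$ regression bound of [7] assumes $\int_0^\Delta\log N_D(r)\,dr<\infty$ in order to control $\gamma_1$. We can now give the exact condition under which a bound on $\gamma_2(T,d)$ yields the rate $n^{-1/2}$.

**Corollary 14.** *Fix $(T,D)$, $v$ and $\Gamma$, with $\Delta,\Gamma<\infty$ and $\sqrt v\le\Gamma\wedge\Delta$. Write $\mathcal R_n=\mathcal R_n(v,\Gamma,1/10)$, and let constants depend on these fixed data.*

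1. *$\mathcal R_n=O(n^{-1/2})$ if and only if $\log N_D(r)=O(r^{-2})$ as $r\to0$.*
2. *If $\log N_D(r)$ is of order $r^{-p}$ with $p>2$, then $\mathcal R_n$ is of order $(n\log n)^{-1/p}$.*

*Proof.* Let $e_k=\inf\{r:N_D(r)\le2^{2^k}\}$ and $\bar k=\lfloor\log_2u\rfloor$. Every admissible sequence has a cell of diameter at least $e_{\bar k}$ at level $\bar k$. Conversely, nearly optimal covers at levels $0,\dots,k-1$ generate an admissible partition at level $k$ with diameters at most $3e_{k-1}$. Therefore
$$
\min\{e_{\bar k}/2,\sqrt v\}\le\Psi(u)\le\frac Cu\Big(\Delta+\sum_{k\le\bar k}2^ke_k\Big).\tag{6}
$$

The entropy condition in part 1 is equivalent to $e_k=O(2^{-k/2})$. By (6), this is equivalent to boundedness of $x_n=\sqrt n\,\Psi(n)/\Gamma$. Lemma 6 gives
$$
\frac{x_n}{\log(e+x_n)}\le\frac{\sqrt n\,\Psi(n\ell)}\Gamma\le5x_n,
$$
so part 1 follows from Corollary 3.

In part 2, (6) shows that $\Psi(u)$ is of order $u^{-1/p}$. Then $\ell$ is of order $\log n$, and Corollary 3 applies again. ∎

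In $L_1$ regression, $f_g(z,y)=|g(z)-y|$, where $g$ ranges over a class $\mathcal G$ that is compact in the supremum norm, and $\mathbb EY^2$ is bounded by a known constant. The two distances between losses are dominated by the corresponding distances between predictors. So a bound on $\gamma_2(\mathcal G,L_2(P_Z))$ gives the rate $n^{-1/2}$ whenever the supremum-norm entropy of $\mathcal G$ is $O(r^{-2})$.

Conversely, the examples of Section 3.1 are regression problems with $Z=X$, $g_s(z)=z(s)$ and $Y=0$, and their predictors are bounded by $4\Delta$. For general covariate spaces, no weaker condition on the supremum-norm geometry of $\mathcal G$ suffices.

## Appendix

### A.1. Construction of the tree

We prove Lemma 7. The first step is Talagrand's greedy partitioning argument [17], in the form of labelled nets described by van Handel [20], with a cap on the number of children.

Put $D'=D\wedge\tau$ and $\gamma=\gamma_{\beta,u}(T,D')$. All distances in this proof refer to $D'$. A sufficiently fine finite net $T_0\subset T$ satisfies $\gamma_{\beta,u}(T_0,D')\ge\gamma/2$. Indeed, extending partitions by a nearest-point map increases diameters by at most twice the mesh, and only finitely many levels occur in the sum.

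Let $r_j=64^{-j}\operatorname{diam}T_0$, and choose $J$ so that $r_J$ is smaller than every nonzero distance in $T_0$. Let $M=\lfloor e^u\rfloor$, so that $M\ge2$ and $u/2\le\log M\le u$. For $s\in T_0$, define $V_j(s)=0$ when $j\ge J$, and otherwise
$$
V_j(s)=\max_Q\Big\{r_j(\log|Q|)^{1/\beta}+\min_{z\in Q}V_{j+2}(z)\Big\}.\tag{7}
$$
The maximum is over nonempty sets $Q\subset T_0$ of at most $M$ points, all within distance $r_j$ of $s$ and at mutual distances greater than $r_{j+1}/2$. Let $V$ be the largest value of $V_0$ and $V_1$. A pair of points realizing the diameter shows that $V\ge r_0\log2$.

**Step 1: $\gamma\le CV$.** We construct nested partitions $\mathcal B_0=\{T_0\},\mathcal B_1,\dots,\mathcal B_J$ such that the cells of $\mathcal B_j$ have diameter at most $r_j$. To split $B\in\mathcal B_j$, choose $z_1$ maximizing $V_{j+2}$ on $B$, and let the first cell consist of the points of $B$ within distance $r_{j+1}/2$ of $z_1$. Repeat on the remainder to obtain $z_2,z_3,\dots$.

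Write $i_j(s)=i$ if $s$ falls in the $i$th cell. In that case $Q=\{z_1,\dots,z_{i\wedge M}\}$ is allowed in (7), and $V_{j+2}\ge V_{j+2}(s)$ on $Q$. Hence
$$
r_j\big(\log(i_j(s)\wedge M)\big)^{1/\beta}\le V_j(s)-V_{j+2}(s).
$$
Summing over $j$ gives
$$
\sum_{j<J}r_j\big(\log(i_j(s)\wedge M)\big)^{1/\beta}\le2V.\tag{8}
$$

Give the cell $B_j(s)$ the weight $\prod_{l<j}(4i_l(s)^2)^{-1}$, regarding cells of different levels as distinct. The total weight is at most $\sum_j2^{-j}\le2$. Let $j_k(s)$ be the largest $j\le J$ for which $B_j(s)$ has weight at least $2^{1-2^k}$, and let $\mathcal A_k$ group the points according to the cell $B_{j_k(s)}(s)$.

There are at most $2^{2^k}$ such cells, and $\mathcal A_0=\{T_0\}$. The cell chosen at level $k+1$ determines the one chosen at level $k$. So $(\mathcal A_k)$ is admissible.

The diameter of $A_k(s)$ is at most $r_{j_k(s)}$, and it is zero if $j_k(s)=J$. If $j_k(s)=j<J$, then $2^k<1+\sum_{l\le j}\log_2(4i_l(s)^2)$. If also $2^k\le u\le2\log M$, it follows that
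$$
2^k\le3\sum_{l\le j}\big(1+\log(i_l(s)\wedge M)\big).
$$
Summing the geometric series in $k$ for each $j$, and then using (8), we obtain
$$
\sum_{2^k\le u}2^{k/\beta}\operatorname{diam}A_k(s)\le C\sum_{j<J}r_j\sum_{l\le j}\Big(1+\big(\log(i_l(s)\wedge M)\big)^{1/\beta}\Big)\le C(r_0+V)\le CV .
$$

**Step 2: the bump functions.** Take as root a pair $(s,j)$, with $j\in\{0,1\}$, that attains $V$. Recursively, give a vertex $(s,j)$ with $j<J$ the children $(z,j+2)$, where $z$ ranges over a maximizing set in (7). For such a child $b$, put
$$
R_b=\frac{r_{j+1}}{16},\qquad\rho_b=\frac{R_b}2,\qquad\psi_b(t)=\min\Big\{1,\Big(4-\frac{D'(t,z)}{R_b}\Big)_+\Big\},\quad t\in T.
$$
By (7), every branch satisfies $\sum_b\rho_bL_b^{1/\beta}\ge V/2048$. By Step 1, this is at least $2S$ if $c_0$ is small enough. The bounds on the heights in (T3) are clear.

The support of $\psi_b$ is the open ball of radius $r_{j+1}/4$ around $z$, so siblings have disjoint supports. The supports of all nodes below $b$ lie within distance $3r_{j+2}\le R_b$ of $z$, whereas $\psi_b=1$ up to distance $3R_b$. This proves (T1).

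Fix $s,t\in T$. The nodes with $\psi_b(s)>\psi_b(t)$ lie on one branch. We claim that
$$
\sum_bR_b\big(\psi_b(s)-\psi_b(t)\big)_+\le D'(s,t).
$$
If there is at most one such node, this holds because $R_b\psi_b$ is $1$-Lipschitz. Otherwise let $b$ be the highest one, with center $z$. Then $D'(s,z)\le R_b$ and $D'(t,z)>3R_b$, while the sum is at most $2R_b$. This proves the claim. Exchanging $s$ and $t$ and adding gives (T2).

**Step 3: pruning.** Delete every node that is an only child, attaching its children to its parent. Such nodes have $L_b=0$, so the branch sums do not change. Then cut each branch at the first node where its partial sum reaches $S$, and lower the height of that node so that the sum equals $S$. This gives (T4) and preserves the properties already proved.

It remains to check that $\Lambda_b\le2u$. Each $L_b$ is at most $u$. Suppose that, before cutting, a node $b$ has $\Lambda_b>u$. The part of a branch sum strictly below $b$ is then at most
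$$
\rho_bu^{1/\beta}\le\rho_b\Lambda_b^{1/\beta}\le\sum_{b'\preceq b}\rho_{b'}L_{b'}^{1/\beta}.
$$
The whole sum is at least $2S$, so the partial sum at $b$ is at least $S$. The branch is thus cut at $b$ or earlier, and every retained node has $\Lambda_b\le2u$. ∎

### A.2. A chaining bound

We prove Proposition 11. Put $u=n\lambda$. Fix $s,t$, and let $Y=h_s-h_t-P(h_s-h_t)$, so that $|Y|\le2D'(s,t)$. We may assume $\sigma(s,t)>0$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$
\log Pe^{wY}\le\tfrac12w^2\sigma(s,t)^2e^\lambda\qquad\text{for }|w|\le\frac\lambda{2D'(s,t)} .
$$
Apply Chernoff's bound with $w$ equal to the smaller of this endpoint and $\sqrt{2y/(ne^\lambda\sigma(s,t)^2)}$. With probability at least $1-2e^{-y}$,
$$
|P_nY|\le e^{\lambda/2}\sigma(s,t)\sqrt{\frac{2y}n}+\frac{2D'(s,t)\,y}u.\tag{9}
$$

Choose admissible sequences that attain $\gamma_{2,u}(T,\sigma)$ and $\gamma_{1,u}(T,D')$ within a factor two. Let $\mathcal A_k$ be their common refinement at level $k$, so that $|\mathcal A_k|\le4^{2^k}$. Choose a point $\pi_k(s)$ in each cell $A_k(s)$, with $\pi_0(s)=s_0$. Put $\bar k=\lfloor\log_2u\rfloor$.

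At level $1\le k\le\bar k$ there are at most $4^{2^k}$ pairs $(\pi_k(s),\pi_{k-1}(s))$, and both points of a pair lie in $A_{k-1}(s)$. Apply (9) to each pair with $y=z2^k$, where $z\ge3$. The total failure probability is at most
$$
2\sum_{k\ge1}(4e^{-z})^{2^k}\le Ce^{-z}.
$$
The remainder of the chain is bounded deterministically:
$$
|(P_n-P)(h_s-h_{\pi_{\bar k}(s)})|\le2\operatorname{diam}_{D'}A_{\bar k}(s)\le\frac{4\cdot2^{\bar k}}u\operatorname{diam}_{D'}A_{\bar k}(s).
$$
Summing along the chain shows that, with probability at least $1-Ce^{-z}$,
$$
\sup_s|(P_n-P)(h_s-h_{s_0})|\le Cz\Big(\frac{e^{\lambda/2}\gamma_{2,u}(T,\sigma)}{\sqrt n}+\frac{\gamma_{1,u}(T,D')}u\Big).
$$
Integrating over $z$ completes the proof. ∎
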